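# Joint Content Delivery and Caching Placement Is PSPACE-Hard under I.I.D. Discrete Shadowing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that answers a file request can spend extra energy so that some wireless cache nodes decode the file too. Lv, Huang and Wang formulated this trade-off as a Markov decision process with exponentially many states, and approximated its value function linearly. We ask whether a better compact solution could be optimal. We prove that, for instances with polynomially bounded parameters, approximating the minimum expected cost to inverse-polynomial relative error is PSPACE-complete. Hardness holds for one file segment, disjoint coverage regions, stationary Poisson requests, and shadowing that is i.i.d. over links and requests. The shadowing law is part of the input and takes at most 53 values. Hence there is no fully polynomial approximation scheme unless P = PSPACE. Unless PSPACE = MA, polynomial-size controllers cannot always reach this accuracy, however much offline computation is allowed. Conversely, if the parameters are polynomially bounded, each region has one path loss, and the base station may choose which decoding nodes store the file, then every fixed accuracy is attainable in quasi-polynomial time.

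## I. Introduction

A cache node without a backhaul must be filled through the downlink. Each transmission of the base station (BS) then serves the current user and also changes the cost of later requests. In [1], this coupling is modeled as a Markov decision process (MDP) whose state records which cache nodes hold the file. The exact solution is set aside there because the state space is exponential.

A large state space does not itself make a problem hard, as index policies for bandits show. This MDP also has much structure. All links are independent, all requests have the same statistics, and a transmission reaches exactly the nodes whose channels exceed a threshold. One could reasonably hope for an optimal index rule or a compact value function. We show that, under standard complexity assumptions, there is no efficiently evaluated optimal rule of any form.

### A. Related Works

The journal version [2] of [1] assumes disjoint regions, lets the BS select the receiving nodes, and bounds the optimal cost from below by fixed-horizon value functions. Limited cache space is added in [3], and a related value decomposition appears in [4]. These papers design suboptimal policies. Opportunistic multicast is analyzed in [5], and a finite-horizon dynamic program with heuristics is given in [6]. Several other multicast rate-selection problems are NP-hard [7]. We know of no earlier complexity lower bound for the MDP of [1].

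PSPACE-hardness of stochastic control goes back to [8], and is known for restless bandits [9]. The closest result to ours is that of Papadimitriou, Pollner, Saberi and Wajc [10] on online stochastic matching. We borrow their device of representing literals by offline vertices and clauses by rarely arriving online vertices. These reductions place the computation in arbitrary transition rules, or in a graph with a prescribed arrival order. Neither is available here.

Independence makes lower bounds harder to obtain. For example, a recent hardness result for scheduling independent stochastic jobs [11] concerns expected costs and leaves the hardness of the policy itself open.

### B. Our Contributions

- We prove that the problem of [1] without proactive placement is PSPACE-hard, even when all links share one discrete shadowing law. Each cache node is then described by two numbers, a path loss and a request rate. All parameters are polynomially bounded, and the gap is inverse-polynomial.
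- We deduce a lower bound for policies. It covers linear value approximations, neural networks and all other polynomial-size controllers, regardless of how they are trained.
- For our model with selective storage and polynomially bounded parameters, we give a quasi-polynomial approximation scheme. There the gap cannot be raised to a constant unless PSPACE has quasi-polynomial algorithms.

The reduction uses two new mechanisms. Coincidences of rare shadowing values create a graph out of path losses alone. Nodes that stop being worth filling at chosen times create an arrival order out of stationary requests.

Section II gives the model and results. Section III introduces a hard matching problem, and Section IV simulates it by a cache network. Section V gives the approximation scheme, and Section VI concludes. Longer proofs are in the appendices.

## II. System Model

### A. File Request and Transmission Model

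The costs in [1] add over files and segments without joint constraints, so we consider one segment.

**Model 1.** There are $n$ cache nodes with disjoint regions. All are empty at time $0$, and the file lifetime is $[0,T]$.

- Requests from regions $i=0,1,\dots,n$ form independent Poisson processes of rates $\lambda_i$. Region $0$ has no cache node.
- The users of region $i$, and its cache node if $i\ge1$, have path loss $a_i$.
- At each request, the user and the nodes draw fresh i.i.d. shadowing losses $\xi,\xi_1,\dots,\xi_n$ from a finitely supported law. For a request from region $i$, the BS observes the link costs $Y_i=a_i\xi$ and $C_k=a_k\xi_k$.
- Let $U$ be the set of empty nodes. If $i\notin U\cup\{0\}$, the request is served locally at no cost. Otherwise the BS chooses $S\subseteq U$, pays $\max\{Y_i,C(S)\}$, and fills $S$. Here $C(S)=\max_{k\in S}C_k$ and $C(\emptyset)=0$.

Under *compulsory storage*, as in [1], $S$ must contain every empty node whose link cost is at most the payment. Under *selective storage*, as in [2], $S$ is arbitrary.

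Model 1 takes cost to be proportional to attenuation. Corollary 2 transfers the hardness to the cost formula of [1].

### B. Problem Formulation

A policy may be randomized and may use the whole history. Let $W$ be the minimum expected total payment.

**Definition 1.** An instance is *$L$-bounded*, where $L\ge2$, if $n\le L$ and all its parameters are rationals in $[1/L,L]$ with at most $L$ bits. The parameters are $T$, the $a_i$, the $\lambda_i$, and the values and probabilities of $\xi$.

**Problem 1 (Cost Approximation).** Given $L$ in unary, an $L$-bounded instance and a rational $\Theta>0$, distinguish $W\le\Theta$ from $W\ge(1+1/L)\Theta$.

The Bellman operator is

$$
\mathcal B\Phi(U)=\sum_{i\in U\cup\{0\}}\lambda_i\,\mathbb E\Big[\min_S\big\{\max\{Y_i,C(S)\}+\Phi(U\setminus S)\big\}-\Phi(U)\Big]. \tag{1}
$$

**Lemma 1 (Verification).** Let $\Phi_t(U)$ be Lipschitz in $t$, with $\Phi_T=0$ and

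$$
\int_0^T\max_U|\partial_t\Phi_t(U)+\mathcal B\Phi_t(U)|\,dt\le\epsilon .
$$

Then every policy costs at least $\Phi_0([n])-\epsilon$, and the policy attaining the minimum in (1) costs at most $\Phi_0([n])+\epsilon$. If $\Phi_t$ is nondecreasing in $U$, then $\mathcal B\Phi_t$ is the same under both storage rules.

*Proof.* By Dynkin's formula, a policy $\pi$ costs $\Phi_0([n])+\mathbb E\int_0^T(\partial_t\Phi_t+\mathcal B^\pi\Phi_t)(U_t)\,dt$. Here $\mathcal B^\pi\ge\mathcal B$ uses the policy's choice in place of the minimum. For the last claim, enlarging $S$ to all nodes reached by the payment does not increase the minimand. ∎

### C. Main Results

**Theorem 1.** Under either storage rule, Problem 1 is PSPACE-complete. It remains hard when $\xi$ takes at most 53 values. In particular, $W$ has no fully polynomial approximation scheme unless P = PSPACE.

A *controller* is a randomized Boolean circuit that chooses a feasible $S$ from $U$, the request, the shadowing values and finitely many bits of the time.

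**Corollary 1.** Fix either storage rule. Suppose every $L$-bounded instance has a controller of size $L^{O(1)}$ and cost at most $(1+\frac1{2L})W$. Then PSPACE = MA, so the polynomial hierarchy collapses. If such controllers can be found in time $L^{O(1)}$, then PSPACE = BPP.

**Theorem 2.** Under selective storage, for every $L$-bounded instance of Model 1 and $0<\epsilon<1$, a policy of cost at most $(1+\epsilon)W$ can be computed and run in time $\exp(O(\epsilon^{-3}\log^4L))$. The value $W$ can be approximated to the same accuracy in this time.

## III. Online Matching with Few Offsets

Consider a known bipartite graph with online vertices $1,\dots,m$. Vertex $j$ is present independently with probability $p_j$, and this is revealed at its turn. A present vertex may be matched at once to an unmatched offline neighbor. Let OPT be the largest expected matching size of an online algorithm. By coupling, changing the probabilities to $p'_j$ changes OPT by at most

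$$
m\sum_j|p_j-p_j'|. \tag{2}
$$

A common shadowing law treats all nodes alike up to scaling. We therefore need hard graphs in which adjacency depends only on differences of positions on a line.

**Lemma 2 (Few Offsets).** Given a matching instance and a rational $\alpha$, it is PSPACE-hard to distinguish $\mathrm{OPT}\ge\alpha$ from $\mathrm{OPT}\le\alpha-1/(32m^2)$. This holds for instances supplied with the following structure.

1. Each $p_j$ belongs to $\{1,\ 1/2,\ 1/(8m^2)\}$.
2. Online vertices have integer positions $u_1>\dots>u_m$, and offline vertices have integer positions $v_e$. All positions lie between $0$ and 13 times the number of offline vertices.
3. There are offsets $o_1<\dots<o_R$, with $R\le24$, such that $j$ and $e$ are adjacent exactly when $v_e-u_j\in\{o_1,\dots,o_R\}$. Each offset occurs on some edge.

*Proof.* See Appendix A. ∎

## IV. Simulation of Online Matching by a Cache Network

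### A. Construction

Fix an instance from Lemma 2. For each online vertex, create a *carrier* node $j$ and a *timer* node $j^*$. For each offline vertex, create a *rider* node $e$. Let $n$ be the total number of nodes.

The intended behavior is as follows. Until a time $t_j$, the BS would fill timer $j^*$ if a rare good channel appeared, and that transmission would fill carrier $j$ for free. This chance makes the BS postpone carrier $j$ until $t_j$. Shortly before $t_j$, a small discount may induce it to fill the carrier early, which represents an absent vertex. Otherwise it fills the carrier at about $t_j$, and one adjacent rider can profitably share that transmission.

Let $M=cn^2$, where $c\ge1300$ is a sufficiently large absolute integer. Constants in $O(\cdot)$ below do not depend on $c$. Set $T=3$ and

$$
g=1+M^{-2},\quad t_j=jM^{-8},\quad \nu=M^9,\quad B=M^{-13},\quad \beta=\nu B=M^{-4},
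$$

$$
\kappa=M^{-15},\quad \delta=M^{-18},\quad Z=M^{23},\quad N=M^{50},\quad K=N^{200},\quad q_r=N^{-48-2r}.
$$

The shadowing law is given below, where $1\le r\le R$. It has $2R+5\le53$ values.

| Kind | Value of $\xi$ | Probability |
|---|---|---|
| low | $\ell_{-2}=1/2$ | $1/K$ |
| low | $\ell_{-1}=1-B$ | $\nu/K$ |
| low | $\ell_0=1$ | $N/K$ |
| low | $\ell_r=1+\kappa g^{o_r}$ | $N/(q_rK)$ |
| middle | $\mu_r=M\ell_rg^{-o_r}$ | $q_r$ |
| typical | $Z$ | the remainder |
| deep fade | $N^3$ | $1/N$ |

Put $\hat p_j=\min\{p_j,1-M^{-3}\}$ and $\sigma_j=\beta\hat p_j/(1-\hat p_j)$, so that $M^{-5}\le\sigma_j\le M^{-1}$. We specify each request rate through the *holding rate* $h_i=\lambda_ia_i\mathbb E\xi$. This is the expected user cost per unit time while node $i$ is empty.

| Node | Path loss | Holding rate |
|---|---|---|
| carrier $j$ | $a_j=g^{u_j}$ | $a_j(3/2-\sigma_j)$ |
| rider $e$ | $g^{v_e}/M$ | $(\kappa g^{v_e}+\delta)/T$ |
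| timer $j^*$ | $2Za_j$ | $Za_j/(T-t_j)$ |

Finally, let $\lambda_0=K$ and $a_0=N^{-205}$. Uncovered users thus supply frequent, almost free occasions to transmit. The instance is $L$-bounded for $L=N^{205}$, which is polynomial in $n$.

We record some bounds. The numbers $g^{u_j}$ and $g^{v_e}$ lie in $[1,1.01]$, and $g^{o_r}\in[0.99,1.01]$. Also $N^2\le\mathbb E\xi\le2N^2$ and $mt_m\le M^{-7}$. The holding rates satisfy

$$
T\sum_eh_e\le M^{-14},\qquad D:=T\sum_{\text{carriers, riders}}h_i\le\frac M{10},\qquad H:=T\sum_{i=1}^nh_i\le\frac{MZ}{10}. \tag{3}
$$

### B. Reduction to an Offer Model

**Model 2 (Offer Model).** Empty carriers and riders accrue cost at their holding rates. The following offers arrive as independent Poisson processes. The BS may accept an offer on arrival, paying its price and filling its nodes.

| Offer | Nodes | Price | Rate |
|---|---|---|---|
| half-price | $\{j\}$ | $a_j/2$ | $1$ |
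| discount | $\{j\}$ | $a_j(1-B)$ | $\nu$ |
| plain | $\{j\}$ | $a_j$ | $N$ |
| pair, for each edge $je$ | $\{j,e\}$ | $a_j+\kappa g^{v_e}$ | $N$ |

In addition, while $t<t_j$, an empty timer $j^*$ triggers a *flush* at rate $1$. A flush fills, at no cost, the set $F_j$ consisting of $j^*$, all carriers $j'\ge j$, and all riders.

Let $\Psi_t(U)$ be the optimal cost-to-go in Model 2. The timers' own costs are accounted for by functions $f_j$ with

$$
-f_j'=h_{j^*}-(f_j-Za_j)^+,\qquad f_j(T)=0. \tag{4}
$$

**Lemma 3 (Offer Reduction).** Under either storage rule,

$$
W=\sum_jf_j(0)+\Psi_0([n])+O(M^{-20}).
$$

*Proof.* See Appendix B. ∎

### C. Value of the Offer Model

Let $n_j(t)=|\{j'\le j:t_{j'}>t\}|$. Define $w_j$ on $[0,t_j]$ by $w_j(t_j)=1$ and

$$
-w_j'=\tfrac32-\sigma_j-(w_j-\tfrac12)^+-\nu(w_j-1+B)^+-n_j(t)w_j. \tag{5}
$$

**Lemma 4 (Value of the Offer Model).**

$$
\Psi_0([n])=\sum_ja_jw_j(0)+T\sum_eh_e-\delta\,\mathrm{OPT}+O(M^{-20}).
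$$

*Proof.* See Appendix C. ∎

### D. Hardness of Costs and Policies

*Proof of Theorem 1.* By Lemmas 3 and 4,

$$
W=\Theta_0-\delta\,\mathrm{OPT}+O(M^{-20}),\qquad \Theta_0=\sum_j\big(f_j(0)+a_jw_j(0)\big)+T\sum_eh_e .
$$

Equations (4) and (5) are scalar, with polynomially bounded coefficients and at most $m$ known discontinuities in time. Euler's method therefore computes, in polynomial time, a rational $\Theta$ within $M^{-20}$ of $\Theta_0-\delta\alpha+M^{-19}$.

Since $\delta/(32m^2)\ge3M^{-19}$, the two cases of Lemma 2 give

$$
W\le\Theta-\tfrac12M^{-19}\qquad\text{or}\qquad W\ge\Theta+M^{-19}. \tag{6}
$$

We have $1\le\Theta\le M^{24}$, so the relative gap is at least $M^{-43}>1/L$. This proves hardness.

For membership, let $\Lambda=\sum_{i\ge0}\lambda_i$. Choose a step $\gamma\le1/\Lambda$ dividing $T$, and set

$$
\Phi_T=0,\qquad \Phi_{t-\gamma}=\Phi_t+\gamma\mathcal B\Phi_t, \tag{7}
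$$

with linear interpolation. The map $I+\gamma\mathcal B$ is the Bellman operator of a slotted system, so it is nonexpansive in the maximum norm. Hence $\|\mathcal B\Phi_t\|\le\|\mathcal B0\|\le\Lambda L^2$ at grid points.

The operator $\mathcal B$ is $2\Lambda$-Lipschitz, so Lemma 1 applies with error $2T\Lambda^2L^2\gamma$. The uncovered users alone give $W\ge L^{-4}$. Thus polynomially many steps suffice. Recursion (7) can be evaluated depth first in polynomial space, by enumerating shadowing vectors and subsets and keeping polynomially many bits. ∎

*Proof of Corollary 1.* On the instances above, Merlin sends a controller and Arthur simulates it. Arthur replaces any infeasible action by serving the user at minimum cost. Each payment is at most $L^2$, and the number of requests is Poisson with polynomial mean. The truncated request times can be sampled to exponentially small statistical error in polynomial time.

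By Chebyshev's inequality, polynomially many runs estimate the expected cost within $\Theta/(5L)$ with probability at least $2/3$. In the first case of (6), some controller costs at most $(1+\frac1{2L})\Theta$. In the second, every policy costs at least $(1+\frac1L)\Theta$. Thus PSPACE ⊆ MA. If the controller can be found in polynomial time, Merlin is not needed. ∎

**Corollary 2.** The hardness in Theorem 1 also holds:

- (a) with a fixed, polynomially bounded number of requests, as in Problem 3 of [1];
- (b) with the energy-and-time cost of [1, Lemma 3], for any fixed rational weights $w_e,w_t>0$.

*Proof.* (a) Let $V_k$ be the optimum with exactly $k$ requests. Let $\bar c=\sum_{i\ge0}\lambda_ia_i\mathbb E\xi/\Lambda\le H/K$. Truncating a policy, or serving one more user at minimum cost, gives $0\le V_{k+1}-V_k\le\bar c$.

Let $Q$ be the Poisson number of requests and $k=\lceil\Lambda T\rceil$. Revealing $Q$ can only help, and the $k$-request policy can be run on the first $k$ requests. Therefore

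$$
\mathbb EV_Q\le W\le V_k+\bar c\,\mathbb E(Q-k)^+ .
$$

Hence $|W-V_k|\le\bar c\,\mathbb E|Q-k|=O(H/\sqrt K)$, which is negligible in (6).

(b) Up to constant factors in its value and argument, that cost at attenuation $x$ is

$$
\varphi(x)=\min_{z>1}\frac{w_exz+w_t}{\ln z}.
$$

It is strictly increasing and satisfies $\mathrm e\,w_ex\le\varphi(x)\le\mathrm e\,w_ex+w_t$. The feasible sets $S$ are thus unchanged. Multiply all path losses by a sufficiently large polynomial. Every payment is then a common multiple of its value in Model 1, up to relative error $M^{-45}$. The gap survives. ∎

## V. Approximation Scheme under Selective Storage

We use the standard method of rounding and counting, familiar from scheduling [12]. Request rates need care, because a request is both a cost and an opportunity.

**Algorithm 1.**

1. Round path losses and shadowing values up, and request rates down, to powers of $1+\epsilon$. Call the result $\hat A$, with rates $\hat\lambda_i$.
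2. Compute a $(1+\epsilon)$-optimal policy for $\hat A$ by (7) and Lemma 1.
3. Retain each real request from region $i$ with probability $\hat\lambda_i/\lambda_i$. On retained requests, choose $S$ by that policy, using the rounded shadowing values. On other requests, choose $S=\emptyset$.

*Proof of Theorem 2.* Let instances $A$ and $A'$ have the same nodes and lifetime, and rates $\lambda_i'\le\lambda_i\le(1+\epsilon)\lambda_i'$. Suppose their shadowing laws can be coupled so that each link cost in $A$ is at most $\rho$ times its cost in $A'$.

A policy for $A'$ of cost $J$ can be run on $A$ by thinning the requests and sampling from the coupling. The retained requests cost at most $\rho J$. The others cost at most

$$
\epsilon\rho\,\mathbb E\int_0^T\sum_{i\in U_t\cup\{0\}}\lambda_i'a_i'\,\mathbb E\xi'\,dt\le\epsilon\rho J .
$$

Taking $\rho=1$ shows that $W\le(1+\epsilon)W(\hat A)$, and that Algorithm 1 costs at most $(1+\epsilon)^2W(\hat A)$.

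Next let $\hat A^+$ be $\hat A$ with all rates multiplied by $1+\epsilon$. This is equivalent to extending the lifetime, so $W(\hat A)\le W(\hat A^+)$. Running an optimal policy for the original instance on $\hat A^+$, with $\rho=(1+\epsilon)^2$, gives $W(\hat A^+)\le(1+\epsilon)^3W$. Rescaling $\epsilon$ gives the stated accuracy.

There are $O(\epsilon^{-2}\log^2L)$ types of node and $O(\epsilon^{-1}\log L)$ shadowing values. Nodes of one type are interchangeable. States, channel draws and actions are therefore described by tables of $O(\epsilon^{-3}\log^3L)$ counts, each at most $L$. Enumerating them over the polynomially many steps of (7) takes the stated time. ∎

## VI. Conclusion

Under standard complexity assumptions, the dimensionality obstacle met in [1] belongs to the problem itself. Independent links, a common shadowing law and stationary requests already allow a cache network to simulate polynomial-space computation.

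The result is a worst-case one. Its polynomial exponents are large, and the shadowing law is designed for the reduction. We do not prove hardness for log-normal shadowing. We also do not determine whether Theorem 2 can be improved to polynomial time for each fixed $\epsilon$.

## Appendix A: Proof of Lemma 2

We use the following consequence of IP = PSPACE [13]; see [14] for stronger forms. Consider a CNF formula with ordered variables $X_1,\dots,X_k$. Each variable is either a fair coin or is chosen by a player who knows the earlier variables. It is PSPACE-hard to distinguish formulas that the player can satisfy with probability $1$ from those that no strategy satisfies with probability above $1/2$. Indeed, the protocol of [13] has public coins and perfect completeness, and its verifier's test becomes a CNF formula after appending player variables. We may assume that no clause contains a variable twice.

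### 1) The graph

For a formula with $k'\ge1$ clauses, create cells $(c,i)$ with $0\le c\le k'$ and $0\le i\le k$. Number them $z=c(k+1)+i$. Each cell has five offline vertices $x,\bar x,s,\bar s,b$. The superscripts $\uparrow$ and $\leftarrow$ refer to cells $(c-1,i)$ and $(c,i-1)$.

Online vertices are listed below. They arrive in order of cell number, and within a cell in order of type. Put $p=1/(8m^2)$.

| Type | Neighbors | Probability | Cells |
|---|---|---|---|
| 1 | $b$ | $1/2$ | $c=0$, $X_i$ a coin |
| 2 | $x,\bar x$ | $1$ | $i\ge1$ |
| 3 | $s,\bar s$ | $1$ | $c\ge1$ |
| 4, 5 | $b,\bar x$ | $p$ | $c=0$, $X_i$ a coin |
| 6 | $x$ | $p$ | $c=0$, $X_i$ a coin |
| 7 | $x,\bar x^\uparrow$ | $p$ | $c,i\ge1$ |
| 8 | $\bar x,x^\uparrow$ | $p$ | $c,i\ge1$ |
| 9 | $\bar s,s^\leftarrow$ | $p$ | $X_i$ absent from clause $c$ |
| 10 | $\bar s,s^\leftarrow,x$ | $p$ | $X_i$ positive in clause $c$ |
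| 11 | $\bar s,s^\leftarrow,\bar x$ | $p$ | $X_i$ negative in clause $c$ |
| 12 | $\bar s$ | $p$ | $c\ge1$, $i=0$ |
| 13 | $s$ | $p$ | $c\ge1$, $i=k$ |

Let $P$ be 65 times the number of cells. Place the online vertex of type $\iota$ in cell $z$ at $P-65z-\iota$. Place offline vertex number $w\in\{0,\dots,4\}$ in cell $z'$ at $P-65z'-13w$.

The difference $65(z-z')+\iota-13w$ determines $\iota$, then $w$, then $z-z'$. It therefore determines adjacency. The table has 24 type–neighbor pairs, so properties 1–3 hold.

### 2) The gap

Call types 1–3 *setters* and the other types *tests*. No neighbor of a setter is adjacent to an earlier online vertex, so a present setter can always be matched.

Suppose all present setters are matched. Regard the offline vertices they leave as true, and say that a test *passes* if it has a true neighbor. The values $b$ in the coin cells form a uniform random vector $\mathbf b$. In such a cell, the number of passing tests of types 4–6 is

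$$
2(b\vee\bar x)+x=2+b-\mathbf 1[x\ne b].
$$

Let $Q_0(\mathbf b)\ge1$ be the number of tests minus the number of zero coins. At most $Q_0(\mathbf b)$ tests pass. Equality holds exactly when $x=b$ in every coin cell and all tests of types 7–13 pass.

In that case, types 7 and 8 copy the assignment of row $0$ to every row. Types 9–13 force $s$ to change from false to true along each row, at a true literal of its clause. So the assignment satisfies the formula. Conversely, a satisfying assignment that agrees with the coins attains $Q_0(\mathbf b)$, by letting $s$ record whether a true literal has been seen.

Let $n_0$ be the expected number of present setters. If the player can win surely, use that strategy for the setters and match tests whenever possible. Counting a test only when it is the sole test present gives

$$
\mathrm{OPT}\ge n_0+p\,\mathbb EQ_0-m^2p^2 .
$$

For the other case, fix a deterministic algorithm. Consider its run on $\mathbf b$ with no test present. Let $d(\mathbf b)$ count the present setters it leaves unmatched. Let $Q_1(\mathbf b)$ count the tests that have an unmatched neighbor at their turn.

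No test is present with probability at least $1/2$. If exactly one is present, the run is unchanged until that test. On the event that several are present, tests contribute at most $m^2p^2$ in expectation. The expected matching size is thus at most

$$
n_0+\mathbb E[\,pQ_1-d/2\,]+m^2p^2 .
$$

The bracket is always at most $pQ_0$. It is at most $p(Q_0-1)$ unless $d=0$ and $Q_1=Q_0$. That event has probability at most $1/2$, because the choices in row $0$ depend only on earlier coins and so define a strategy for the player. Hence

$$
\mathrm{OPT}\le n_0+p\,\mathbb EQ_0-p/2+m^2p^2 .
$$

Take $\alpha=n_0+p\,\mathbb EQ_0-m^2p^2$. The gap is $p/2-2m^2p^2=1/(32m^2)$. ∎

## Appendix B: Proof of Lemma 3

We apply Lemma 1 to

$$
\Phi_t(U)=\sum_{j^*\in U}f_j(t)+\Psi_t(U).
$$

### 1) Properties of the potential

Write $\Delta(S)=\Psi_t(U)-\Psi_t(U\setminus S)$. The finite-state optimality equation [15], applied between consecutive times $t_j$, is

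$$
-\partial_t\Psi_t(U)=\sum_{i\in U\text{ not a timer}}h_i-\sum_{\text{offers }S}\text{rate}\cdot(\Delta(S)-\text{price})^+-\sum_{j^*\in U}\mathbf 1[t<t_j]\,\Delta(F_j). \tag{8}
$$

Clearly $0\le\Psi\le D$. For a carrier or rider $i$,

$$
0\le\Delta(\{i\})\le\pi_i,\qquad \pi_e=\kappa g^{v_e}+\delta,\qquad \pi_j=a_j+h_j/N. \tag{9}
$$

To see this, accept the same offers from the two initial states. Starting with $i$ filled cannot cost more. An extra empty rider costs at most $Th_e$. An extra empty carrier can be filled by also accepting its first plain offer.

Put $A_j=f_j-Za_j$. Solving (4) gives

$$
A_j=-h_{j^*}(t-t_j)\quad(t\ge t_j),\qquad A_j=h_{j^*}\big(1-\mathrm e^{-(t_j-t)}\big)\quad(t\le t_j).
$$

Thus $A_j$ has the sign of $t_j-t$, and

$$
|A_j|\ge Z|t-t_j|/6,\qquad 0\le f_j\le Th_{j^*}\le1.02Z. \tag{10}
$$

Before $t_j$ we have $f_j\ge Z>D$. After $t_j$, the function $\Psi$ does not depend on whether $j^*$ is empty. Together with (9), this shows that $\Phi$ is nondecreasing in $U$. We may therefore compute $\mathcal B\Phi$ under selective storage. Also $0\le\Phi\le H$.

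### 2) Removing the users

Define the gain of a shadowing draw by

$$
G=\max_{S\subseteq U}\{\Phi_t(U)-\Phi_t(U\setminus S)-C(S)\}\in[0,H].
$$

For $i=0$, the bracket in (1) lies in $[-G,-G+Y_0]$. For $i\in U$, it lies in $[Y_i-H,Y_i]$. We have $K\,\mathbb EY_0\le2N^{-3}$. Since $h_i/a_i\le2$, we also have $\sum_{i\ge1}\lambda_i\le2n/N^2$. Hence

$$
\mathcal B\Phi_t(U)=\sum_{i\in U}h_i-K\,\mathbb EG+O(M^{-22}). \tag{11}
$$

### 3) Exceptional draws

Call a draw *exceptional* if one of the following occurs:

- two nodes are low;
- one node is low and two are middle;
- one node has value $\ell_r$ and another has value $\mu_{r'}$ with $r'>r$;
- one node has value $1/2$ and another has a value different from $Z$.

A node is low with probability at most $2N^{97}/K$, and middle with probability at most $2N^{-50}$. Also $(N/q_r)q_{r+1}=1/N$. After multiplication by $K$, the four probabilities are therefore $O(n^2N^{-6})$, $O(n^3N^{-3})$, $O(n^2/N)$ and $O(n^2/N)$. So

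$$
K\Pr(\text{exceptional})=O(M^3/N). \tag{12}
$$

### 4) Profitable sets in the other draws

Fix a draw that is not exceptional and a set $S$ with positive gain. If $S$ contained only riders, it would lower $\Phi$ by at most $M^{-14}$ and cost at least $1/(2M)$. Two cases remain.

*Case 1: $S$ contains a carrier $j$ and no timer.* The decrease of $\Phi$ is at most $D$. A carrier that is not low costs more than $D$. So does a rider that is neither low nor middle. Hence $j$ is the only low node, with some value $\ell_r$. The set $S$ is $\{j\}$ or $\{j,e\}$, where $e$ has a value $\mu_{r'}$ with $1\le r'\le r$.

If $r\le0$, then $S=\{j\}$, at the half, discount or plain price.

If $r\ge1$, then $\{j\}$ costs at least $a_j+0.99\kappa>\pi_j$. So $S=\{j,e\}$, and by (9) the decrease is at most $a_j+\kappa g^{v_e}+2\delta$. We exclude two possibilities.

- If $v_e<u_j+o_r$, the carrier's link costs $a_j+\kappa g^{u_j+o_r}\ge a_j+\kappa g^{v_e}+M\delta$.
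- If $v_e>u_j+o_{r'}$, the rider's link costs $\ell_{r'}g^{v_e-o_{r'}}\ge ga_j\ge a_j+M^{-2}$.

Both costs exceed the decrease. Thus $u_j+o_r\le v_e\le u_j+o_{r'}$, which forces $r'=r$ and $v_e=u_j+o_r$. So $je$ is an edge, and both links cost exactly the pair price $a_j+\kappa g^{v_e}$.

*Case 2: $S$ contains a timer $j^*$.* A timer that is not low costs more than $H$. Hence $j^*$ is low and is the only timer in $S$. The decrease is then at most $1.02Z+D<2Z(1-B)$, so the timer's shadowing value is $1/2$.

Its link costs $Za_j$, and all other nodes have value $Z$. Every node of $F_j$ is reached at cost $Za_j$. Including a carrier $j'<j$ costs at least $ZM^{-2}>D$ more, which cannot be recovered. By monotonicity the best choice is $F_j\cap U$, so $G=(A_j+\Delta(F_j))^+$.

### 5) The residual

Associate a shadowing event with each offer. For the three single-node offers, the events are $\xi_j=\ell_{-2},\ell_{-1},\ell_0$. For an edge of offset $o_r$, the event is $\{\xi_j=\ell_r,\ \xi_e=\mu_r\}$. In each case, $K$ times the probability equals the offer's rate. Define

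$$
\tilde G=\sum_{\text{offers }S}\mathbf 1[\text{its event}]\,(\Delta(S)-\text{price})^++\sum_{j^*\in U}\mathbf 1[\xi_{j^*}=\tfrac12]\,(A_j+\Delta(F_j))^+ .
$$

In a draw that is not exceptional, at most one of these events occurs, and its gain is attainable. Step 4 then gives $G=\tilde G$. In every draw, $|G-\tilde G|=O(MH)$. By (12), $K\,\mathbb E|G-\tilde G|=O(M^{-22})$.

Combining this with (4), (8) and (11), we obtain

$$
|\partial_t\Phi_t+\mathcal B\Phi_t|(U)\le\sum_{j^*\in U}\Big|(A_j+\Delta(F_j))^+-A_j^+-\mathbf 1[t<t_j]\Delta(F_j)\Big|+O(M^{-22}).
$$

Each summand is at most $2D$ and vanishes when $|A_j|\ge D$. By (10), it can be nonzero only in a time interval of length $12D/Z$, which does not depend on $U$. The integrated maximum residual is thus at most $24mD^2/Z+O(M^{-22})=O(M^{-20})$. Lemma 1 completes the proof. ∎

## Appendix C: Proof of Lemma 4

### 1) Permanent offers

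Make the plain and pair offers available at all times. This cannot increase the optimum. Conversely, a policy for this relaxed model can be simulated by postponing each such purchase to the next arrival of that offer. The added expected holding cost is at most $D/N$. It therefore suffices to analyze the relaxed model.

An offer whose carrier is already filled costs more than it can save. A pair offer whose rider is filled can be replaced by a plain offer. We may thus assume that accepted offers contain only empty nodes. Call an accepted pair offer a *match*. Charge $a_j$ of its price to the carrier and $\kappa g^{v_e}$ to the rider.

A rider matched at time $t$ incurs cost $Th_e-\delta+h_et$. A rider never filled incurs cost $Th_e$. Some flush occurs with probability at most $mt_m\le M^{-7}$. By (3), flushes save the riders at most $M^{-21}$ in expectation.

### 2) The carrier's potential

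Extend $w_j$ to $[t_j,T]$ as follows. Solve (5) backward from $w_j(T)=0$ until $w_j$ reaches $1$, and keep it equal to $1$ from there back to $t_j$. On this interval $n_j=0$, and the right side of (5) is at least $1-\sigma_j-\beta\ge1/2$. Since $T=3$, we get $w_j=1$ on $[t_j,1]$.

For $0\le\tau\le t_j$, put $y_j(\tau)=1-w_j(t_j-\tau)$. While $y_j\le1/2$, equation (5) reads

$$
y_j'=\sigma_j-2y_j+\nu(B-y_j)^++(n_j-1)(1-y_j),\qquad y_j(0)=0.
$$

Here $1\le n_j\le m$, so $0\le y_j\le mt_m\le M^{-7}$. It follows that

$$
y_j'\ge\sigma_j/2\ge M^{-5}/2. \tag{13}
$$

For $\tau<M^{-8}$ we have $n_j=1$. The equation is then $y_j'=\sigma_j+\beta-(\nu+2)y_j$ until $y_j$ reaches $B$. This happens at the time $\omega_j$ given by

$$
\mathrm e^{-(\nu+2)\omega_j}=\frac{\sigma_j-2B}{\sigma_j+\beta}=\hat p_j-O(M^{-9})\ge\frac1M .
$$

Consequently,

$$
\omega_j\le M^{-9}\ln M<\tfrac12M^{-8},\qquad \mathrm e^{-\nu\omega_j}=p_j+O(M^{-3}). \tag{14}
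$$

### 3) A regret identity

Let $\chi_j(t)$ be the right side of (5) plus $w_j'(t)$. It is nonnegative almost everywhere and at least $1/2$ on $(t_j,1)$. For any policy, define the regret $\mathcal R_j\ge0$ as $a_j$ times the sum of the following charges, collected while carrier $j$ is empty:

- $\chi_j(t)$ per unit time;
- $1-w_j(t)$ for a plain or pair purchase at time $t$;
- at a half-price or discount offer of price $a_jx$, the amount $(x-w_j)^+$ if it is accepted and $(w_j-x)^+$ if it is declined.

We claim that

$$
\mathbb E[\text{cost charged to carrier }j]=a_jw_j(0)+\mathbb E\mathcal R_j. \tag{15}
$$

Consider the carrier's cost so far plus $a_jw_j(t)\mathbf 1[j\text{ is empty}]$. While $j$ is empty, this process has drift $h_j+a_jw_j'$. At a half-price or discount offer, its jump is the regret increment minus $a_j(w_j-x)^+$, whichever decision is made. At a plain or pair purchase, its jump is the regret increment. At a flush covering $j$, its jump is $-a_jw_j$.

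Such flushes have rate $n_j(t)$, because all timers $j'^*$ with $j'\le j$ are empty as long as $j$ is. Taking expectations and using the definition of $\chi_j$ proves (15).

### 4) Lower bound on the cost

Let $\theta=M^{-12}$. Declare $j$ *present* if no discount offer for $j$ arrives in the possibly empty interval

$$
I_j=(t_j-\omega_j+\theta,\ t_j-\theta).
$$

These events are independent. By (14) and $\nu\theta=M^{-3}$, their probabilities are $p_j+O(M^{-3})$.

Call a match of $j$ *regular* if $j$ is present and the match occurs within $\theta$ of $t_j$. Any other match forces $\mathcal R_j\ge\delta$, as the following three cases show.

- A match before $t_j-\theta$ incurs regret at least $y_j(\theta)\ge M^{-17}/2$, by (13).
- A match after $t_j+\theta$ incurs waiting regret at least $\theta/2$.
- Otherwise a discount offer was declined in $I_j$. This incurs regret at least $B-y_j(\omega_j-\theta)\ge M^{-17}/2$.

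A match saves its rider at most $\delta$. By Step 1 and (15), every policy therefore costs at least

$$
\sum_ja_jw_j(0)+T\sum_eh_e-\delta\,\mathbb E[\text{number of regular matches}]-M^{-21}.
$$

Regular matches occur in the order $1,\dots,m$, and that of $j$ is decided by time $t_j+\theta$. By (14), all intervals $I_{j'}$ with $j'>j$ begin later. The presence of later vertices is thus independent of the history used for this decision. The regular matches are consequently the output of a randomized online matching algorithm. By (2), their expected number is at most $\mathrm{OPT}+O(M^{-2})$. This proves the lower bound.

### 5) Upper bound on the cost

Now declare $j$ present if no discount offer for it arrives in $[t_j-\omega_j,t_j]$. Feed these indicators to an optimal matching algorithm for their probabilities. Treat an empty carrier $j$ as follows.

- Accept every half-price offer.
- Accept discount offers only in $[t_j-\omega_j,t_j]$.
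- At time $t_j$, buy the pair chosen by the matching algorithm if there is one and its rider is empty. Otherwise buy the plain offer.

All regrets are zero. Unless a half-price offer or a flush occurs before $t_m$, the matches are exactly those of the matching algorithm. That exception has probability at most $2M^{-7}$. By (2) and (14), the expected number of matches is at least $\mathrm{OPT}-O(M^{-2})$.

Finally, the terms $h_et$ for the matched riders total at most $\kappa mt_m\le M^{-22}$. Step 1 and (15) give the required upper bound. ∎
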